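# THE PRICE OF AN HONEST FORECAST: TRUTHFULNESS, ACCURACY, AND DISCRETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal who relies on an interested forecaster wants an honest report, an accurate plan, and little dependence of the plan on the forecaster's preferences. We determine the tradeoff among these goals over all protocols with a fixed proper score, allowing interaction, randomization, and decision-contingent payments. The forecaster has an unknown stake of size at most $K$. For a quadratic score of weight $\alpha$ in dimension $d$, report distortion $\delta\le\sqrt{2K/\alpha}$ and $C$ nats of discretion permit a smallest plan error of

$$R=(1+o(1))\,\frac{K/(\alpha\delta)+\delta/2}{\sqrt{1-e^{-2C/d}}}$$

as $C$ and $d$ grow. The order of the error is determined for all $C$ and $d\ge2$. Thus a dimension-free error is possible, but only if the forecaster controls a constant number of bits per coordinate. The main construction draws an override budget at random after the report is filed. It uses no payments, attains the sharp constant for nearly truthful reports, and reproduces the guarantees of any nearly truthful protocol in any decision problem, up to a constant factor in distortion. We also determine the tradeoff, up to constants, for probability forecasts under the logarithmic score.

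## 1 INTRODUCTION

A proper score stops guaranteeing honesty once the forecaster cares about what is done with the forecast. Anonymous (2026) proposes to handle this by giving the forecaster a second message, a bounded request to adjust the plan. For a given convex preference, that paper characterizes which affine protocols are truthful, and it shows that the authority needed for truthfulness can harm the principal. It leaves the underlying design question open. If the forecaster's preferences are unknown and any protocol may be used, how much must the principal give up to obtain an honest forecast?

We show that the principal can pay in two ways. It can accept a less accurate plan, or it can let the forecaster decide which of many acceptable plans is executed. We call the second quantity *discretion* and measure it in nats. The exchange rate between the two is the capacity formula of a Gaussian channel.

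**Running example.** A planner forecasts demand for $10^4$ items. Its stake in the orders equals the expected score lost by a misreport of Euclidean length 10. No deterministic, payment-free protocol with bounded plan error can guarantee a misreport below 10. Suppose the principal requires a misreport of at most 1. Adding enough Gaussian noise to the report achieves this, with plan error near 2,000. Alternatively, the principal can record the report, draw $B$ uniformly from $[0,50]$, and let the planner move the order vector by at most $B$. The misreport is again at most 1, and the plan error is at most 51, however many items there are. Our lower bound explains the difference: an error of this order requires discretion proportional to the number of items.

**Contributions.** First, we find the frontier of report distortion, plan error, and discretion over all protocols, with nonasymptotic bounds whose ratio tends to one (Theorem 4.1). This also gives the order of the principal's minimax loss, which deterministic protocols without payments miss by an unbounded factor (Corollary 4.4). Second, we show that a random override budget controls misreporting for arbitrary bounded stakes, with no convexity assumption and no dependence on dimension (Theorem 5.1). Third, we prove that this device can replace any nearly truthful protocol in any decision problem (Theorem 7.1). Finally, we obtain matching bounds for the logarithmic score (Theorem 7.2).

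We keep the independent audit and plan-only routing of Anonymous (2026). All guarantees are uniform over the forecaster's belief and stake. The lower bound in Theorem 4.1 needs only forecasters who want one linear function of the plan to exceed a threshold, together with an indifferent forecaster.

## 2 RELATED WORK

**Forecasters with a stake.** Boutilier (2012) restores truthfulness by compensating a known preference and bounds the effect of misspecifying it. Lovén & Tarkoma (2026) design scalar approval rules for a known stake and a fixed score. With private stakes, Wüthrich et al. (2023) bound the manipulation of a target decision function under a payment budget. Cowgill (2026) shows that exact truthfulness makes a belief-only binary decision ignore the forecast, and then studies joint elicitation with state-contingent transfers. His comparison of value functions across stakes, which rests on the convexity argument of Rochet (1987), is the closest antecedent of our Lemma 3.1. Anonymous (2026, Theorem D.8) shows that exact truthfulness for all quadratic preferences requires report-independent reachable sets. These works do not measure discretion or determine its tradeoff with report and plan error.

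**Noise and random delegation.** Differential privacy limits manipulation by making the outcome law insensitive to a report (McSherry & Talwar, 2007; Nissim et al., 2012). Frongillo et al. (2021) use regularization to obtain approximately truthful forecasts. Our construction stabilizes only the forecaster's best attainable cost, which is why it avoids a dependence on dimension. Random delegation sets are optimal in scalar robust delegation problems (Jia, 2026; He et al., 2026). There they hedge the principal's loss across states; here they protect a separate scored report. Averaging over a random radius is a standard device in metric partitioning (Calinescu et al., 2005).

**Information and geometry.** Our measure of discretion is an approximate max-divergence (Dwork et al., 2010), close to the guarantee of a quantilizer (Taylor, 2016). The Gaussian and spherical-cap calculations are those of channel coding (Shannon, 1959). Similar exponents govern random decompositions of Euclidean space (Filtser & Neiman, 2018). Appendix C uses a correlation statistic of the kind used in tracing attacks (Dwork et al., 2015). The new step is to show that incentives force such a channel to exist inside every protocol, and to compute its power exactly.

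## 3 SETTING: REPORTS, STAKES, AND PROTOCOLS

### 3.1 Information and objectives

The forecaster privately knows a belief $p$ and a *stake* $V:\mathcal Y\to[0,K]$. Here $\mathcal Y$ is a metric space of plans, $K>0$, and $V$ is an arbitrary lower semicontinuous cost. Reporting $q$ incurs expected score regret $\alpha D(p,q)$, where $\alpha>0$. Unless stated otherwise, beliefs, reports, and plans lie in $\mathbb R^d$, with $d\ge2$, and $D(p,q)=\|q-p\|^2/2$.

A *protocol* is any committed interaction that ends with a scored report $q$, a plan $y$, and a payment $\tau$ by the forecaster. It may use any messages, rounds, and randomization. The payment may depend on everything except the audit outcome, so the score stays fixed. Each strategy induces a law $\nu$ of $(q,y,\tau)$, and all types have the same strategies. The forecaster's value is

$$\Phi_V(p)=\min_\nu\ \mathbb E_\nu\big[\alpha D(p,q)+V(y)+\tau\big].\tag{1}$$

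A protocol comes with an optimal strategy for each type, under which the terms in (1) are integrable. Write $\pi_{p,V}$ for the resulting law of the plan. The *neutral rule* $p\mapsto\pi_{p,0}$ is assumed measurable. Our lower bounds hold however ties are broken, and our constructions work for every optimal strategy.

### 3.2 Distortion, plan error, and discretion

Fix a failure probability $\eta\in(0,1/16]$.

**Definition 3.1.** A protocol has

- *distortion* $\delta$ if $\mathbb E D(p,q)\le\delta^2/2$ for every type;
- *plan error* $R$ if $\pi_{p,V}(\|y-p\|>R)\le\eta$ for every type;
- *discretion* $C$ if for each $p$ there is a probability measure $\mu_p$ such that

$$\pi_{p,V}(A)\le e^C\mu_p(A)+\eta\qquad\text{for all stakes }V\text{ and Borel sets }A.\tag{2}$$

The value $C=\infty$ imposes no constraint.

The reference law $\mu_p$ may depend on the belief but not on the stake. Discretion therefore counts only the influence of preferences. Among $N$ disjoint goals, a forecaster assigned one at random achieves it with probability at most $e^C/N+\eta$.

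Let $R^\star(\delta,C)$ be the infimum plan error among protocols with distortion $\delta$ and discretion $C$. Let $R^\circ(\delta,C)\ge R^\star(\delta,C)$ be the same infimum without payments. The symbols $\asymp$, $\lesssim$, and $\gtrsim$ hide absolute constants.

### 3.3 The value of a stake

**Lemma 3.1 (Honest reports make values flat).** *In every protocol,*

$$\int V\,d\pi_{p,V}\ \le\ \Phi_V(p)-\Phi_0(p)\ \le\ \int V\,d\pi_{p,0}.\tag{3}$$

*Under the quadratic score, distortion $\delta$ implies that $\Phi_V$ is $\alpha\delta$-Lipschitz and that $\Phi_V(p)-\alpha\|p\|^2/2$ is concave.*

*Proof.* Types $(p,V)$ and $(p,0)$ can use each other's strategies, which gives (3). After subtracting $\alpha\|p\|^2/2$, the value is an infimum of affine functions of $p$. Type $(p+h,V)$ can use the strategy of $(p,V)$, and $\|\mathbb Eq-p\|\le\delta$ under that strategy. Hence

$$\Phi_V(p+h)\le\Phi_V(p)+\alpha\delta\|h\|+\alpha\|h\|^2/2.$$

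Splitting $h$ into arbitrarily many equal steps removes the quadratic term. □

## 4 THE FRONTIER AND PRINCIPAL LOSS

### 4.1 A sharp frontier

Let $H$ be the Huber function

$$H(r)=\begin{cases}\alpha r^2/2,&0\le r\le\delta,\\ \alpha\delta r-\alpha\delta^2/2,&r\ge\delta.\end{cases}$$

Put $\delta_0=\sqrt{2K/\alpha}$, and define the forecaster's *reach* by

$$T=H^{-1}(K)=\begin{cases}K/(\alpha\delta)+\delta/2,&\delta<\delta_0,\\ \delta_0,&\delta\ge\delta_0.\end{cases}\tag{4}$$

Let $T^\circ=T+\delta/2$ when $\delta<\delta_0$, and $T^\circ=T$ otherwise. Finally, write

$$\kappa=\sqrt{1-e^{-2C/d}},\qquad \ell=\log(1/\eta),\qquad \gamma=\sqrt{\ell/\min\{C,d\}}.$$

**Theorem 4.1 (Distortion, error, and discretion).** *For all $\delta>0$ and $C\in(0,\infty]$,*

$$\frac{1-2\sqrt\eta}{1+5\gamma}\cdot\frac T\kappa\ \le\ R^\star(\delta,C)\ \le\ (1+3\gamma)^2\,\frac T\kappa,
\qquad R^\circ(\delta,C)\le(1+3\gamma)^2\,\frac{T^\circ}\kappa.\tag{5}$$

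*In particular, if $\eta\to0$ and $\log(1/\eta)=o(\min\{C,d\})$, then $R^\star=(1+o(1))T/\kappa$, uniformly in $\alpha$, $K$, and $\delta$.*

Section 5 proves the upper bounds and Section 6 the lower bound. The limiting curve can be written as

$$C=\frac d2\log\Big(1+\frac{T^2}{R^2-T^2}\Big).$$

This is the capacity of a Gaussian channel from preferences to plans, with signal energy $T^2$ and total energy $R^2$. When also $\delta/\delta_0\to0$, we have $T^\circ/T\to1$. Payments then give no advantage, and the frontier becomes

$$\alpha\,\delta\,R\,\sqrt{1-e^{-2C/d}}=(1+o(1))K.$$

**Corollary 4.2 (All dimensions and discretion levels).** *Let $\eta=1/16$ and $m=1+d/(1+C)$. For every $C\in[0,\infty]$,*

$$R^\star\asymp R^\circ\asymp T\sqrt m.$$

*Proof.* We have $T^\circ\le2T$. For $C\ge1$, $\gamma$ is bounded and $\kappa^{-2}\asymp m$. For $C<1$, the lower bound follows by monotonicity. The upper bound uses the last assertion of Lemma 5.3 in the construction of Section 5.2. □

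An error of order $T$ thus requires $1+C\gtrsim d$. This holds even when no report accuracy is demanded, since $T\ge\delta_0$ for every $\delta$.

### 4.2 Choosing a protocol before observing the stake

Deterministic protocols without payments, including fixed override bands, cannot enter the range $\delta<\delta_0$.

**Proposition 4.3 (Deterministic authority is all or nothing).** *Suppose a deterministic protocol without payments has distortion $\delta<\delta_0$. Then every attainable plan is chosen, at every belief, by some stake. In particular, the protocol has no finite plan error.*

*Proof.* Let $(q_0,y_0)$ be attainable, and take $V=K\mathbf 1\{y\ne y_0\}$. If $\Phi_V(p)<K$, every optimal pair has $y=y_0$, so $\Phi_V(p)=\alpha\mathbb ED(p,q)\le\alpha\delta^2/2<K$. The set $\{\Phi_V<K\}$ therefore equals $\{\Phi_V\le\alpha\delta^2/2\}$. By Lemma 3.1 it is both open and closed. It contains $q_0$, so it is all of $\mathbb R^d$. □

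Anonymous (2026) evaluates protocols by the loss $\mathcal L=\frac12\|y-p\|^2+\frac\lambda2\|q-p\|^2$. The frontier determines its minimax value.

**Corollary 4.4 (Minimax principal loss).** *Let $\lambda>0$, with $\eta$ and $m$ as in Corollary 4.2. Over protocols with discretion $C$, with or without payments,*

$$\inf\ \sup_{p,V}\ \mathbb E\mathcal L\ \asymp\ \frac K\alpha\big(m+\sqrt{m\lambda}\big).$$

*Every deterministic protocol without payments has worst-case loss at least $\lambda K/\alpha$.*

*Proof.* Loss at most $L$ implies distortion $\sqrt{2L/\lambda}$ and, by Markov's inequality, plan error $\sqrt{32L}$. Since $T\ge\max\{\delta_0,K/(\alpha\delta)\}$, Corollary 4.2 gives $L\gtrsim mK/\alpha$ and $L^2\gtrsim m\lambda K^2/\alpha^2$.

For the upper bound, take $\delta^2=\delta_0^2\min\{1,\sqrt{m/\lambda}\}$. The payment-free protocol of Section 5.2 has $\mathbb E\|y-p\|^2\lesssim mK^2/(\alpha\delta)^2$ by Lemma 5.3. The last claim follows from Proposition 4.3. □

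With unrestricted discretion and large $\lambda$, randomization therefore saves a factor of order $\sqrt\lambda$.

## 5 PROTOCOLS THAT ATTAIN THE FRONTIER

### 5.1 Random authority

Let beliefs and reports lie in a metric space $(\mathcal P,\varrho)$ with compact closed balls. *Random authority* with budget $b>0$ has three steps:

1. The forecaster files the scored report $q$.
2. The principal draws and reveals $B\sim\mathrm{Unif}[0,b]$.
3. The forecaster chooses any $z$ with $\varrho(z,q)\le B$. Only $z$ is passed downstream.

Here the stake is the expected downstream cost as a function of $z$.

**Theorem 5.1 (Dimension-free control of misreporting).** *Suppose $D(p,\cdot)$ is lower semicontinuous, $D(p,p)=0$, and $D(p,q)\ge\varrho(p,q)^2/2$. For every stake $V:\mathcal P\to[0,K]$, an optimal strategy exists. Every optimal strategy satisfies, almost surely,*

$$D(p,q)\le\delta^2/2,\qquad\varrho(z,p)\le b+\delta,\qquad\text{where }\delta=\frac{2K}{\alpha b}.$$

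*For the quadratic score on $\mathbb R^d$, this holds with $\delta=K/(\alpha b)$.*

*Proof.* Let $v(q,r)=\min\{V(z):\varrho(z,q)\le r\}$. With optimal requests, the expected operational cost of report $q$ is

$$W(q)=\frac1b\int_0^bv(q,r)\,dr.$$

Put $h=\varrho(q,q')$. The triangle inequality gives $v(q',r+h)\le v(q,r)$. For $h\le b$, it follows that

$$bW(q')\le Kh+\int_0^{b-h}v(q,r)\,dr\le Kh+bW(q).$$

The resulting inequality is trivial for $h>b$. Thus $W$ is $K/b$-Lipschitz, however irregular $V$ is.

The objective $\alpha D(p,\cdot)+W$ is lower semicontinuous with bounded sublevel sets, so it has a minimizer. Optimal requests can be selected measurably in $B$. Comparing an optimal report with the truthful one gives

$$\alpha\varrho(p,q)^2/2\le\alpha D(p,q)\le K\varrho(p,q)/b.$$

Hence $\varrho(p,q)\le\delta$, and both claims follow. For the quadratic score, move $q$ a distance $t$ toward $p$. Optimality gives $\alpha t\|q-p\|-\alpha t^2/2\le Kt/b$. Divide by $t$ and let $t\downarrow0$. □

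For the logarithmic score, Pinsker's inequality lets us take $\varrho(p,q)=\|p-q\|_1$. A decision maker with losses in $[0,1]$ who acts optimally for $z$ has regret at most $\|z-p\|_1\le2K/(\alpha\delta)+\delta$. This bound depends on neither the number of outcomes nor the number of actions.

### 5.2 Pricing and blurring the request

With payments, a linear override fee achieves the exact reach $T$.

**Proposition 5.2 (Linear fee).** *Let the forecaster choose $q,z\in\mathbb R^d$ and pay $\alpha\delta\|z-q\|$. For every stake in $z$, an optimum exists, and every optimum has $\|q-p\|\le\delta$ and $\|z-p\|\le T$.*

*Proof.* For fixed $z$, the unique best report is the projection of $z$ onto the ball of radius $\delta$ about $p$. Score and fee then total $H(\|z-p\|)$. The lower semicontinuous, coercive function $H(\|z-p\|)+V(z)$ has a minimizer. Comparison with $z=p$ gives $H(\|z-p\|)\le K$. □

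It remains to limit what the request can convey. Let $\xi\sim\mathcal N(0,I_d)$.

**Lemma 5.3 (Gaussian blur).** *For $r>0$ and $0<C<\infty$, there are $\sigma>0$ and probability measures $(\mu_x)_{x\in\mathbb R^d}$ such that, whenever $\|z-x\|\le r$, the vector $y=z+\sigma\xi$ satisfies*

$$\Pr(y\in A)\le e^C\mu_x(A)+\eta\quad\text{for all Borel }A,$$

$$\Pr\big(\|y-x\|>(1+3\gamma)^2r/\kappa\big)\le\eta,\qquad\mathbb E\|y-x\|^2\le(1+4\gamma)^2r^2/\kappa^2.$$

*For $C=0$, the first inequality can be achieved with $\mathbb E\|y-x\|^2\le r^2(1+d/\eta^2)$.*

The proof is in Appendix A.

*Proof of the upper bounds in Theorem 4.1.* Publish $y=z+\sigma\xi$, with $\xi$ drawn last. If $C=\infty$, publish $y=z$. The forecaster's effective stake $z\mapsto\mathbb EV(y)$ is again lower semicontinuous with values in $[0,K]$.

The linear fee gives distortion $\delta$ and $\|z-p\|\le T$. Without payments, for $\delta<\delta_0$, random authority with $b=K/(\alpha\delta)$ gives distortion $\delta$ and $\|z-p\|\le b+\delta=T^\circ$. For $\delta\ge\delta_0$, set $z=q$; comparison with truth gives $\|q-p\|\le\delta_0$. In each case, apply Lemma 5.3 conditionally on $z$, with $x=p$. □

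## 6 A LOWER BOUND FOR EVERY PROTOCOL

Consider a forecaster who wants $\langle\theta,y\rangle$ to exceed a threshold, where $\theta$ is a unit vector. If its belief already clears the threshold, an accurate protocol usually grants the wish for free. By Lemma 3.1, this benefit can fade only slowly as the belief moves to the other side. The forecaster must therefore be able to move the plan far in direction $\theta$. No single reference law can anticipate this for most directions.

Fix $\varepsilon>0$ and define the threshold stakes

$$V_{\theta,t}(y)=K\min\big\{1,\ (t-\langle\theta,y\rangle)_+/\varepsilon\big\}.$$

Let $\theta$ be uniform on the unit sphere, and let $P$ be independent and uniform on $[-N,N]^d$. The average cost of a threshold placed $s$ units beyond the belief is

$$G_N(s)=\mathbb E\big[\Phi_{V_{\theta,\langle\theta,P\rangle+s}}(P)-\Phi_0(P)\big].$$

**Lemma 6.1 (The reach cannot be shortened).** *In a protocol with distortion $\delta$, a subsequence of $G_N$ converges pointwise to a function $G:\mathbb R\to[0,K]$ such that $H^{-1}\circ G$ is $1$-Lipschitz.*

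Averaging over beliefs removes any effect of the payments on $\Phi_0$. What remains obeys the differential inequality $|G'|\le\min\{\alpha\delta,\sqrt{2\alpha G}\}$, whose extremal solution is $H$. Appendix B gives the proof.

*Proof of the lower bound in Theorem 4.1.* Take a protocol with parameters $(\delta,R,C)$.

*Spherical caps.* The coordinate $\theta_1$ has density proportional to $(1-u^2)^{(d-3)/2}$. For $x\in[0,1)$, substitute $u^2=x^2+(1-x^2)v^2$. Since $u\ge v$, we have $du\le(1-x^2)\,dv$, and so

$$\Pr(\theta_1>x)\le\tfrac12(1-x^2)^{(d-1)/2}.$$

With $\chi(c)=\sqrt{1-e^{-2c/(d-1)}}$, this gives

$$\Pr\big(\langle\theta,w\rangle>R\chi(c)\big)\le e^{-c}/2\qquad\text{whenever }\|w\|\le R.\tag{6}$$

Set $a=R\chi(\ell)$ and $s=R\chi(C+\ell)$.

*A threshold behind the belief is almost free.* Fix $p$, and take $t=\langle\theta,p\rangle-a$. By (3),

$$\Phi_{V_{\theta,t}}(p)-\Phi_0(p)\le K\,\pi_{p,0}\big(\langle\theta,y-p\rangle<-a\big).$$

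The law $\pi_{p,0}$ does not depend on $\theta$. By the plan-error bound and (6), the right side averages to at most $K(\eta+\eta/2)$. Hence $G(-a)\le\frac32\eta K$.

*A distant threshold costs almost the whole stake.* Fix $p$, take $t=\langle\theta,p\rangle+s+\varepsilon$, and let

$$A_\theta=\{y:\|y-p\|\le R,\ \langle\theta,y-p\rangle>s\}.$$

The stake $V_{\theta,t}$ equals $K$ on the rest of the ball $\|y-p\|\le R$. By (3), the plan-error bound, and (2),

$$\Phi_{V_{\theta,t}}(p)-\Phi_0(p)\ge K\big(1-2\eta-e^C\mu_p(A_\theta)\big).$$

The measure $\mu_p$ does not depend on $\theta$, so (6) gives $e^C\,\mathbb E_\theta\mu_p(A_\theta)\le\eta/2$. If $C=\infty$, the set $A_\theta$ is empty and this term is absent. Hence $G(s+\varepsilon)\ge(1-\frac52\eta)K$.

*Comparison.* The function $H^{-1}$ is concave and $H(r)/r^2$ is nonincreasing. Thus $xT\le H^{-1}(xK)\le\sqrt x\,T$ for $x\in[0,1]$. Lemma 6.1 and $\eta\le1/16$ now give

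$$s+\varepsilon+a\ge T\Big(1-\tfrac52\eta-\sqrt{\tfrac32\eta}\Big)\ge T(1-2\sqrt\eta).$$

Let $\varepsilon\downarrow0$. Since $\chi$ is subadditive,

$$R\big(\chi(C)+2\chi(\ell)\big)\ge T(1-2\sqrt\eta).$$

Concavity of $1-e^{-x}$ gives

$$\chi(C)\le\sqrt{d/(d-1)}\,\kappa\le(1+1/d)\kappa\le(1+\gamma/2)\kappa.$$

It also gives $\kappa^2\ge(1-e^{-2})\min\{C,d\}/d$, so $\chi(\ell)\le2\sqrt{\ell/d}\le2.2\gamma\kappa$. Therefore $\chi(C)+2\chi(\ell)\le(1+5\gamma)\kappa$, which proves (5). □

## 7 OTHER DECISION PROBLEMS AND SCORES

### 7.1 Random authority is universal

Keep the quadratic score, but let the plan space $\mathcal Y$ be arbitrary. The next result needs no assumption on the principal's loss.

**Theorem 7.1 (Reduction to random authority).** *Let $\varepsilon\in(0,1]$, and take any protocol with distortion $0<\delta\le\frac\varepsilon6\sqrt{K/\alpha}$. There is a payment-free protocol, consisting of random authority followed by a fixed randomized decision rule, that has distortion $6\delta/\varepsilon$. Its plan laws $\pi'$ satisfy*

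$$\sup_V\pi'_{p,V}(A)\le\sup_V\pi_{p,V}(A)+\varepsilon\qquad\text{for every }p\text{ and every Borel }A.\tag{7}$$

*Proof.* For closed $A$, let $V_A=K\mathbf 1\{y\notin A\}$. By Lemma 3.1, $\Phi_{V_A}-\Phi_0$ is $2\alpha\delta$-Lipschitz. Use the left side of (3) at $p$ and the right side at $x$ to obtain

$$\pi_{x,0}(A)\le\pi_{p,V_A}(A)+2\alpha\delta\|x-p\|/K.\tag{8}$$

Run random authority with $b=\varepsilon K/(6\alpha\delta)$. Then draw $x$ uniformly from the ball of radius $b$ about $z$, and draw the plan from $\pi_{x,0}$. Averaging over this ball makes the effective stake continuous in $z$, so Theorem 5.1 applies. The distortion is $K/(\alpha b)=6\delta/\varepsilon$, which is at most $b$ by hypothesis. Hence $\|x-p\|\le3b$, and (8) proves (7) for closed sets. Inner regularity extends it to Borel sets. □

Every tail guarantee on every loss function, and the discretion bound (2), therefore carries over with $\eta$ replaced by $\eta+\varepsilon$. Further rounds of interaction and payments can improve distortion by at most the factor $6/\varepsilon$.

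### 7.2 Probability forecasts

The tradeoff does not depend on an unbounded belief space. Let beliefs, reports, and plans be distributions on $n\ge2$ outcomes. Use the logarithmic score, so that $D(p,q)=\mathrm{KL}(p\|q)$, and measure plan error by $\|y-p\|_1$.

**Theorem 7.2 (Logarithmic score).** *For $\eta=1/16$, $0<\delta\le\min\{1,\sqrt{K/\alpha}\}$, and $C\in[0,\infty]$,*

$$R^\star\asymp R^\circ\asymp\min\Big\{1,\ \frac K{\alpha\delta}\sqrt{1+\frac n{1+C}}\Big\}.$$

The upper bound applies random authority in the Hellinger metric. The lower bound combines an analogue of (8) with a correlation test. Both are proved in Appendix C.

**Limitations.** The principal must be able to commit, and it may not act on the raw report outside the protocol. The constant in Theorem 4.1 is sharp asymptotically and for the tail criteria of Definition 3.1. For expected loss and for the logarithmic score we determine only the order. Without payments, the constant is left open between $T$ and $T^\circ$ when $\delta$ is comparable to $\delta_0$. The results concern unknown bounded stakes; they do not solve the Bayesian design problem of Anonymous (2026) for a known quadratic preference.

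## 8 CONCLUSION

Under a fixed score, a forecaster who is nearly honest and is listened to must be able to move the plan by about $K/(\alpha\delta)$ in a direction of its choosing. A random override budget grants essentially this much and no more. The principal can mask the resulting choice with noise, and the Gaussian capacity formula gives the cost of doing so. It remains to find the frontier when forecasts are repeated and a single stake spans all periods.

## A GAUSSIAN BLUR: PROOF OF LEMMA 5.3

We use two standard inequalities, valid for $u>0$:

- $\Pr(\|\xi\|^2\le d-2\sqrt{du})\le e^{-u}$ (Laurent & Massart, 2000, Lemma 1).
- If $f$ is $L$-Lipschitz, then $\Pr(f(\xi)>\mathbb Ef(\xi)+L\sqrt{2u})\le e^{-u}$ (Boucheron et al., 2013, Theorem 5.6).

Define $C_0>0$ by $C_0+4\sqrt{\ell C_0}=C$, and put

$$\omega=e^{2C_0/d}-1,\qquad\sigma^2=\frac{r^2}{d\omega},\qquad\mu_x=\mathcal N\big(x,\sigma^2(1+\omega)I\big).$$

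**Discretion.** Let $w=(z-x)/\sigma$, so that $\|w\|^2\le d\omega$. At $y=z+\sigma\xi$, the log density ratio of $\mathcal N(z,\sigma^2I)$ to $\mu_x$ is

$$C_0+\frac{\|w\|^2+2\langle w,\xi\rangle-\omega\|\xi\|^2}{2(1+\omega)}.$$

Take $u=\log(2/\eta)\le5\ell/4$. With probability at least $1-\eta$, both $\|\xi\|^2\ge d-2\sqrt{du}$ and $\langle w,\xi\rangle\le\sqrt{2ud\omega}$. Since $\omega/(1+\omega)\le2C_0/d$, the log ratio is then at most

$$C_0+\sqrt{du}\,\frac{\omega+\sqrt{2\omega}}{1+\omega}
\le C_0+(1+\sqrt2)\sqrt{\frac{du\,\omega}{1+\omega}}
\le C_0+4\sqrt{\ell C_0}=C.$$

This proves $\Pr(y\in A)\le e^C\mu_x(A)+\eta$.

**Error.** Solving for $C_0$ gives $\sqrt{C/C_0}\le1+4\sqrt{\ell/C}\le1+4\gamma$. By concavity of $1-e^{-x}$,

$$\mathbb E\|y-x\|^2\le\rho^2:=r^2+d\sigma^2=\frac{r^2}{1-e^{-2C_0/d}}\le\frac C{C_0}\cdot\frac{r^2}{\kappa^2}\le\frac{(1+4\gamma)^2r^2}{\kappa^2}.$$

The norm $\|y-x\|$ is $\sigma$-Lipschitz in $\xi$, and $\sigma\le\rho/\sqrt d$. With probability at least $1-\eta$, it is therefore at most $\rho(1+\sqrt2\gamma)\le(1+3\gamma)^2r/\kappa$.

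For $C=0$, take $\sigma=r/\eta$ and $\mu_x=\mathcal N(x,\sigma^2I)$. The total variation distance from the law of $y$ is at most $r/(\sigma\sqrt{2\pi})\le\eta$. □

## B AVERAGING OVER BELIEFS: PROOF OF LEMMA 6.1

The map $(p,\theta,t)\mapsto\Phi_{V_{\theta,t}}(p)$ is an infimum of continuous functions, one for each selected strategy. It is therefore upper semicontinuous and Borel. By (3),

$$\Psi(p,\theta,t):=\Phi_{V_{\theta,t}}(p)-\Phi_0(p)\in[0,K].$$

**Moving the belief instead of the threshold.** Define

$$F_N(s)=\mathbb E\big[\Phi_{V_{\theta,\langle\theta,P\rangle}}(P-s\theta)-\Phi_0(P)\big].$$

The stake here does not depend on $s$. By Lemma 3.1, $F_N$ is $\alpha\delta$-Lipschitz and $F_N(s)-\alpha s^2/2$ is concave.

Fix $s$. Conditionally on $\theta$, the laws of $P$ and $P-s\theta$ are within total variation $d|s|/(2N)$. Since $\Psi$ is bounded,

$$G_N(s)=\mathbb E\Psi(P-s\theta,\theta,\langle\theta,P\rangle)+o(1)=F_N(s)-\mathbb E[\Phi_0(P-s\theta)-\Phi_0(P)]+o(1).$$

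Put $g_\theta(x)=\Phi_0(x+s\theta)-\Phi_0(x)$, so that $|g_\theta|\le\alpha\delta|s|$. Because $\theta$ and $-\theta$ have the same law,

$$\mathbb E[\Phi_0(P-s\theta)-\Phi_0(P)]=\tfrac12\mathbb E[g_\theta(P)-g_\theta(P-s\theta)].$$

This tends to zero by the same total variation bound. Hence $G_N(s)-F_N(s)\to0$.

The functions $F_N$ are uniformly Lipschitz, and $F_N(0)\in[0,K]$. By Arzelà–Ascoli, a subsequence converges pointwise to a function $G$, and $G_N$ has the same limit along it. Thus $0\le G\le K$, $G$ is $\alpha\delta$-Lipschitz, and $G(s)-\alpha s^2/2$ is concave.

**The differential inequality.** Wherever $G$ is differentiable, for every $h$,

$$0\le G(s+h)\le G(s)+G'(s)h+\alpha h^2/2.$$

Taking $h=-G'(s)/\alpha$ gives $G'(s)^2\le2\alpha G(s)$. Therefore, almost everywhere,

$$|G'|\le\min\{\alpha\delta,\sqrt{2\alpha G}\}=H'(H^{-1}(G)).$$

For each $\zeta>0$, the function $H^{-1}(G+\zeta)$ is Lipschitz. Since $H'\circ H^{-1}$ is nondecreasing, its derivative has absolute value at most one almost everywhere. Let $\zeta\downarrow0$. □

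## C PROBABILITY FORECASTS: PROOF OF THEOREM 7.2

### C.1 Upper bound

Take $\varrho(p,q)=\sqrt2\,\|\sqrt p-\sqrt q\|_2$. Jensen's inequality gives

$$\mathrm{KL}(p\|q)\ge-2\log\sum_i\sqrt{p_iq_i}\ge\varrho(p,q)^2/2.$$

Random authority with $b=2K/(\alpha\delta)$ has distortion $\delta$ and satisfies $\varrho(z,p)\le b+\delta\le3K/(\alpha\delta)$. Apply Lemma 5.3 in $\mathbb R^n$ to $u=\sqrt z+\sigma\xi$, with center $\sqrt p$, taking $\sigma=0$ if $C=\infty$. Publish $y_i=u_i^2/\|u\|_2^2$. This map preserves (2), and Cauchy–Schwarz gives

$$\|y-p\|_1\le2\,\big\|u/\|u\|_2-\sqrt p\big\|_2\le4\,\|u-\sqrt p\|_2.$$

This yields the second term of the minimum, as in Corollary 4.2. A constant plan has error at most $2$, with zero distortion and discretion.

### C.2 Lower bound

Let $d=\lfloor n/2\rfloor$. For $x\in[-\frac12,\frac12]^d$, define $p_x(i,\pm)=(1\pm x_i)/(2d)$, giving any remaining outcome probability zero. Sums below run over this common support.

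**Values are flat.** For $p=p_x$, $p'=p_{x'}$, and $u=2\|x-x'\|_\infty$, we have $|p'/p-1|\le u$. Hence

$$\mathrm{KL}(p'\|q)-\mathrm{KL}(p\|q)=\mathrm{KL}(p'\|p)+\sum(p'-p)\log\frac pq\le u^2+u\sum p\Big|\log\frac pq\Big|.$$

Since $p\log(q/p)\le q-p$, the last sum is at most $\mathrm{KL}(p\|q)+\|p-q\|_1$. By Pinsker's inequality, its expectation under the strategy of $(p,V)$ is at most $\delta^2/2+\delta\le3\delta/2$. Subdividing as in Lemma 3.1 shows that $x\mapsto\Phi_V(p_x)$ is $3\alpha\delta$-Lipschitz in the sup norm.

Put $s=\min\{K/(24\alpha\delta),1/512\}$. The argument for (8) gives, for closed $A$,

$$\pi_{p_z,0}(A)\le\pi_{p_x,V_A}(A)+\tfrac14\qquad\text{whenever }\|z-x\|_\infty\le s.\tag{9}$$

**The dimension-free term.** Take $x=0$ and $z=(s,\dots,s)$, so that $\|p_z-p_x\|_1=s$. Let $A$ be the closed $\ell_1$ ball of radius $R$ about $p_z$. By (9), $\pi_{p_x,V_A}(A)\ge11/16$. Thus $A$ meets the ball of radius $R$ about $p_x$, and $R\ge s/2$. This settles the case $C=\infty$.

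Set $M=4R+s\le6R$. If $M>1/512$, then $R\gtrsim1$ and we are done. Otherwise we claim that

$$s^2d\le256(1+C)M^2.\tag{10}$$

Together with $R\ge s/2$ and $d\ge n/3$, this proves the theorem. In proving (10) we may assume $s^2d\ge256M^2$.

**A correlation test.** Let $\hat y_i=d\,(y(i,+)-y(i,-))$, and let $\psi$ clip real numbers to $[-M,M]$. For $\theta\in\{\pm1\}^d$, define the closed set

$$A_{x,\theta}=\Big\{y:\sum_i\theta_i\,\psi(\hat y_i-x_i)\ge sd/4\Big\}.$$

Draw $X$ uniformly from $[-\frac14,\frac14]^d$ and $\theta$ uniformly and independently. Put $Z=X+s\theta$, and draw $Y\sim\pi_{p_Z,0}$. For fixed $x$ and $y$, Hoeffding's inequality gives $\Pr_\theta(y\in A_{x,\theta})\le e^{-s^2d/(32M^2)}$. Applying (9) and (2) for each value of $X$ yields

$$\Pr(Y\in A_{X,\theta})\le\tfrac5{16}+e^{C-s^2d/(32M^2)}.\tag{11}$$

**The neutral plan passes the test.** Call coordinate $i$ *interior* if $|Z_i|\le\frac14-s$. Given $(Z,Y)$, the signs $\theta_i$ are independent, and they are uniform at interior coordinates. Each coordinate fails to be interior with probability $4s$.

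Let $e=\hat Y-Z$, so that $\|e\|_1\le d\,\|Y-p_Z\|_1$. By Markov's inequality and the plan-error bound, with probability at least $14/16$ both of the following hold:

- At most $64sd\le d/8$ coordinates are not interior.
- At most $d/4$ coordinates have $|e_i|>4R$.

Condition on such a pair $(Z,Y)$. The test statistic is $\sum_i\theta_i\psi(e_i+s\theta_i)$. An interior term has mean $\frac12[\psi(e_i+s)-\psi(e_i-s)]\ge0$, and this mean equals $s$ when $|e_i|\le4R$. Every other term is at least $-M$. The statistic therefore has mean at least

$$\tfrac58sd-64sdM\ge\tfrac12sd$$

and variance at most $dM^2$. By Chebyshev's inequality, it falls below $sd/4$ with probability at most $16M^2/(s^2d)\le1/16$.

Hence $\Pr(Y\in A_{X,\theta})\ge13/16$. Comparison with (11) gives $s^2d\le32(C+\log2)M^2$, which proves (10). □
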